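# A Threshold at Lookahead Three in Undirected Multicast Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multicast game, $n$ players connect to a common root in an undirected network, and the cost of each edge is split equally among its users. If the players arrive one by one and act greedily, the network they build is known to be within a polylogarithmic factor of the optimum. We ask whether this guarantee survives in the lookahead model of Groenland and Schäfer, where each player performs backward induction on his own move and the next $k-1$ moves.

It survives exactly for $k\le 2$. For $k=2$, every outcome is within a factor $O(\log^6 n)$ of the optimum, for any arrival order and any way of breaking ties. For every fixed $k\ge 3$, the worst ratio over all games and orders is $\Theta(n)$, even without ties. Full lookahead does not repair this: the sequential price of anarchy is $\Theta(n)$, even for tie-free broadcast games on a fixed graph in which all but 18 players share one terminal. For all $3\le k\le n$ we obtain the lower bound $\Omega(\max\{k,n/k\})$, which we do not show to be tight for intermediate $k$.

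## 1 Introduction

Three households want a cable connection to an exchange $r$. The first lives at $u$ and the other two live at $v$. The direct cables $ur$ and $vr$ cost 10 and 11. There is also a junction $w$, and the cables $uw$, $vw$ and $wr$ cost 3, 4 and 12. The users of a cable split its cost equally, and the households decide one after the other.

If nobody thinks about later arrivals, everyone connects directly and the network costs 21. Now let each household take the next one into account. The first reasons that if it connects through $w$, the second will join it there, since $4+6<11$. Its own bill would then be $3+6=9$, which beats its alternatives of 10 and 12.5. The second household, however, sees the third. These two pay 5.5 each for the direct cable and would pay $2+4=6$ each through $w$, so they connect directly. The first household is left with a bill of 15, and the network costs 26.

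One may hope that such mistakes correct themselves. The abandoned cable is a bargain for the next household near $u$, so it seems hard to make the same mistake twice in the same place. For greedy players this effect is known to keep the total cost low [4]. Does it still do so when players look ahead? And is the network cheap when they see all the way to the end, so that nobody is mistaken?

**Our model.** We study multicast games with fair cost sharing [1] on undirected networks, under the $k$-lookahead outcomes of Groenland and Schäfer [9]. Here $k=1$ means greedy play and $k=n$ means full backward induction. The *$k$-Lookahead Price of Anarchy* ($k$-LPoA) compares the worst outcome, over all arrival orders, with the optimum. A game without ties is called *generic*.

**Our results.** We determine for which $k$ a polylogarithmic guarantee holds.

1. The 2-LPoA is $O(\log^6 n)$, with or without ties (Section 3.1). When a player buys edges in the hope of sharing them, his own terminal need not become cheaper to connect. We show that a different potential drops at the vertex where he expects to be joined.

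2. The 3-LPoA is $\Theta(n)$, even for generic games (Section 3.2). With two successors in view, a player can be worse off on an existing path than on a nearly identical new one. Almost every player therefore builds a path of his own.

3. The Sequential Price of Anarchy is $\Theta(n)$, even for generic broadcast games on a fixed graph with 20 vertices in which all but 18 players share a terminal (Section 3.3). Whoever first takes a cheap path is abandoned by the others, so the players buy an edge of cost $\Theta(n)$.

4. For all $3\le k\le n$, the $k$-LPoA of generic games is $\Omega(\max\{k,n/k\})$. It is therefore always $\Omega(\sqrt n)$, and it is $\Theta(n)$ for each fixed $k\ge3$ (Section 4).

**Related work.** Anshelevich et al. [1] introduced network design with fair cost sharing and observed that a Nash equilibrium can cost $n$ times the optimum. In undirected broadcast games, on the other hand, some equilibrium is within a constant factor [3]. This gap led to the study of players who enter an initially empty network. For greedy arrivals in undirected multicast games, Charikar et al. [4] improved a bound of Chekuri et al. [6] to $O(\log^2 n)$. Chawla et al. [5] obtained a polynomial lower bound when players may also depart.

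Paes Leme, Syrgkanis and Tardos [12] proposed subgame-perfect play as a way to exclude bad equilibria, and proved an $O(\log n)$ bound for generic singleton cost-sharing games. Bilò et al. [2] proved linear lower bounds for fair cost-sharing games when ties are allowed. We know of no earlier polynomial lower bound for generic multicast games on undirected networks.

Groenland and Schäfer [9] showed that in generic *symmetric* cost-sharing games, subgame-perfect outcomes are optimal, and that under fair sharing the $k$-LPoA of such games is non-increasing in $k$. Our results show that both statements fail badly once the players have different terminals. Mirrokni, Thain and Vetta [11] found lookahead to be helpful in symmetric network design under a different definition. Foresight is known to be harmful in routing with increasing delays [8] and in scheduling [7].

Our upper bound uses two ideas from the analysis of greedy arrivals [4, 6]: a purchase lowers prices for later players, and Rosenthal's potential [13] bounds the total price paid on arrival. It also uses ball packing, as is usual for online Steiner trees [10]. Our theorems are proved from first principles.

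## 2 Lookahead outcomes

**Multicast games.** A *multicast game* consists of a connected undirected graph with edge costs $c_e>0$, a root $r$, and $n$ players with terminals $u_1,\dots,u_n$. Player $i$ chooses a simple path from $u_i$ to $r$. He pays $c_e/x_e$ for each edge $e$ of this path, where the *load* $x_e$ is the number of players using $e$. The *social cost* is the total cost of the edges in use, and $\mathrm{OPT}$ is its minimum.

Terminals may coincide. A player with terminal $r$ takes the empty path and is called *idle*. In a *broadcast game*, every vertex other than $r$ is a terminal. We write $P[p,q]$ for the part of a path $P$ between $p$ and $q$.

**$k$-lookahead outcomes.** Number the players in order of arrival. A *subgame-perfect outcome* (SPO) is the profile played in a pure subgame-perfect equilibrium. Given the paths of players $1,\dots,i-1$, the *window* of player $i$ is the sequential game among players $i,\dots,\min\{i+k-1,n\}$, with costs computed as if nobody came after them.

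**Definition 1** ([9]). A profile is a *$k$-lookahead outcome* if every player takes his path from some SPO of his window.

The $k$-LPoA of a game is the largest ratio between the social cost of a $k$-lookahead outcome, for any order, and $\mathrm{OPT}$. The *Sequential Price of Anarchy* (SPoA) is the same ratio for SPOs of the whole game. For a class of games we take the supremum.

**Prices.** Given current loads $x$, put
$$\pi_j(e)=\frac{c_e}{x_e+j}.$$
This is the share of $e$ if $j$ further players use it. We extend $\pi_j$ additively to sets of edges and call $\pi_1$ the *price*.

**Lemma 2.**

(a) In an SPO, each player pays at most the price of his cheapest path at the moment he moves.

(b) Suppose that the only non-idle players left in a sequential game are $s$ players with a common terminal, and that a unique path minimizes $\pi_s$. Then all of them take it in every SPO.

(c) Every game has $k\text{-LPoA}\le kn$ and $\text{SPoA}\le n$.

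*Proof.* Part (a) holds because later players can only lower a share.

Part (b) is the argument of [9] for symmetric games. Suppose that all earlier members of the group took the minimizer $P^*$. By backward induction, the next member pays $\pi_s(P^*)$ if he does the same. On any other path $P$ he pays at least $\pi_s(P)>\pi_s(P^*)$.

By (a), a player pays at most $\mathrm{OPT}$ in any SPO, so $\text{SPoA}\le n$. In a $k$-lookahead outcome, the path of a player thus has $\pi_k\le \mathrm{OPT}$ when he moves. He finally pays at most its price, and $\pi_1\le k\pi_k$. ∎

**Ties.** A game is *generic* [9] if, for every set of players and every two profiles of that set, a player whose two paths differ has different costs. For a given order, a generic game has a unique $k$-lookahead outcome, and for $k=n$ this is its unique SPO.

**Lemma 3.** Every multicast game can be made generic by an arbitrarily small change of the edge costs, such that every SPO and every $k$-lookahead outcome of the new game is also one of the original game, for the same order.

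*Proof.* Subgame perfection involves finitely many comparisons of costs. A small enough change preserves all strict ones. Hence every weak inequality that holds after the change also held before it, and no new equilibria arise in any window. Choose the new costs linearly independent over $\mathbb Q$. Different paths have different edge sets, so the new game is generic. ∎

For a lower bound it therefore suffices to give a game and an order for which *every* outcome is expensive.

## 3 Undirected multicast games

### 3.1 Efficiency of lookahead two

**Theorem 4.** In every multicast game with $n\ge2$ players, every 2-lookahead outcome has social cost $O(\log^6 n)\cdot\mathrm{OPT}$.

Fix such an outcome $(P_1,\dots,P_n)$. Let $Q_i$ be the path that player $i$ expects of his successor, so that $(P_i,Q_i)$ is an SPO of his window. Let $Q_n$ be the empty path at $r$. Write $w_i$ for the first vertex of $P_i$ that lies on $Q_i$.

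A superscript $i$ refers to the loads left by players $1,\dots,i-1$. An edge is *new* for player $i$ if $x^i_e=0$. Let $\rho^i$ be the shortest-path distance for the weights $\pi_1^i$. We use two potentials:

- $F_1^i(p)$ is the distance from $p$ to $r$ for the weights $\pi_1^i$.
- $F_2^i(p)$ is the distance from $p$ to $r$ for the weights $\pi_1^i+\pi_2^i$.

Both are non-increasing in $i$, and both satisfy $|F^i(p)-F^i(q)|\le 2\rho^i(p,q)$.

**Lemma 5.** For every player $i$:

(a) $\displaystyle F_1^i(u_i)-F_1^{i+1}(u_i)\ \ge \sum_{e\in P_i\setminus Q_i}\frac{\pi_1^i(e)}{x_e^i+2}$.

(b) $F_2^i(w_i)-F_2^{i+1}(w_i)$ is at least one sixth of the cost of the new edges in $P_i\cap Q_i$.

*Proof.* We drop the index $i$. Call the two players the leader and the follower. Let $u,v$ be their terminals and $\alpha,\beta$ their costs in $(P,Q)$.

By Lemma 2(a), $F_1(u)\ge\alpha=\pi_1(P\setminus Q)+\pi_2(P\cap Q)$. After the leader's move, the price of $P$ is $\pi_2(P)$. Subtracting gives (a).

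For (b), we first show that
$$\alpha+\beta\le\rho(u,w)+\rho(v,w)+F_2(w).\tag{1}$$
For a pair of paths, put $\Psi(P',Q')=\pi_1(P'\cup Q')+\pi_2(P'\cap Q')$. This equals $\pi_1(P')$ plus the follower's cost. It also equals $\pi_1(Q')$ plus the leader's cost.

Take shortest paths from $u$ and from $v$ to $w$, append to both a path attaining $F_2(w)$, and remove cycles. The resulting pair has $\Psi(P',Q')$ at most the right side of (1). The follower's equilibrium response $Q''$ to $P'$ satisfies $\Psi(P',Q'')\le\Psi(P',Q')$. Since the leader could have chosen $P'$,
$$\alpha\le\Psi(P',Q'')-\pi_1(Q'')\le\Psi(P',Q')-F_1(v).$$
As $\beta\le F_1(v)$, inequality (1) follows.

Now let $\varphi$ be the prices after the leader's move. They equal $\pi_2$ on $P$ and $\pi_1$ elsewhere, and $Q$ is a shortest path for them. Let $w'$ be the first vertex of $Q$ that lies on $P$. It comes no later than $w$ on $Q$ and no earlier than $w$ on $P$. Put $b=\varphi(Q[w',w])$ and $C=\varphi(Q[w,r])$.

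Subpaths of $Q$ are shortest paths and the graph is undirected. Hence $\varphi(P[w,w'])\ge b$ and $\varphi(P[w',r])\ge b+C$. The leader pays $\pi_1$ before $w$ and at least $\varphi$ after it, so
$$\alpha\ge\rho(u,w)+2b+C.$$
Since $\pi_1\le2\varphi$, we have $\rho(v,w)\le\pi_1(Q[v,w'])+2b$, so
$$\beta=\pi_1(Q[v,w'])+b+C\ge\rho(v,w)-b+C.$$
Together with (1), these give $F_2(w)\ge 2C+b$.

Let $a'$ and $a''$ be the costs of the new edges of $P\cap Q$ in $Q[w',w]$ and in $Q[w,r]$, respectively. Then $b\ge a'/2$. After the move these edges have load 1, so their $\pi_2$ lies $c_e/6$ below their price. The path $Q[w,r]$ therefore shows that $F_2^{i+1}(w)\le2C-a''/6$. The drop is at least $a'/2+a''/6$. ∎

Regard each edge $e$ as a segment of length $c_e$, with its price spread uniformly along it. Then $\rho^i$ is defined for all points of the network.

**Lemma 6.** Let $F$ be $F_1$ or $F_2$, and let $\Lambda\ge1$. Suppose that each player $i$ in a set $I$ has a vertex $p_i$ and a number $\Delta_i>0$ with
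$$F^i(p_i)-F^{i+1}(p_i)\ge\Delta_i,\qquad F^i(p_i)\le\Lambda\Delta_i,$$
and that the numbers $\Delta_i$ differ by a factor of at most $2n$. Let $B_i=\{q:\rho^i(p_i,q)\le\Delta_i/16\}$.

(a) Every point lies in $O(\Lambda\log n)$ of the balls $B_i$.

(b) If $\rho^i(p_i,u_i)\le\Delta_i/32$ for all $i\in I$, then $\sum_{i\in I}\Delta_i=O(\Lambda\log n)\cdot\mathrm{OPT}$.

*Proof.* Divide $I$ into $O(\Lambda\log n)$ classes. Within a class, the numbers $\Delta_i$ lie in an interval $[\Delta,2\Delta)$, and the numbers $F^i(p_i)$ lie in an interval of length $\Delta/2$. For $i<j$ in one class,
$$F^j(p_i)\le F^i(p_i)-\Delta\le F^j(p_j)-\Delta/2,$$
so $\rho^j(p_i,p_j)\ge\Delta/4$. Since $\rho^j\le\rho^i$, a common point of $B_i$ and $B_j$ would give $\rho^j(p_i,p_j)<\Delta/4$. This proves (a).

Since $F^i(p_i)\ge\Delta_i$, the root is not in $B_i$. Prices never exceed lengths, so in case (b) the ball $B_i$ contains an initial stretch of length $\Delta_i/32$ of player $i$'s path in the optimum. Sum these lengths and apply (a). ∎

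*Proof of Theorem 4.* Let $a_i$ be the cost of the new edges of $P_i$. The social cost is $S=\sum_ia_i$, and $a_i\le\pi_1^i(P_i)\le2\,\mathrm{OPT}$. With $H=1+\frac12+\dots+\frac1n$, summing edge by edge gives $\sum_i\pi_1^i(P_i)\le HS$.

Players with $a_i\le\mathrm{OPT}/n$ contribute at most $\mathrm{OPT}$ to $S$. Players with $\pi_1^i(P_i)>4Ha_i$ contribute at most $S/4$. Discard both groups.

Let $K=O(\log^2n)$ be an integer bound in Lemma 6(a) for $\Lambda=96H$, and put $X=4000K$. Call an edge *light* for player $i$ if $x_e^i+2\le X$, and *heavy* otherwise. We divide the remaining players into three types.

*Type 1: the light edges of $P_i\setminus Q_i$ have price at least $a_i/1000$.* By Lemma 5(a), we can apply Lemma 6(b) to $F_1$ with $p_i=u_i$, $\Delta_i=a_i/(1000X)$ and $\Lambda=4000HX$. These players contribute
$$O(X^2H\log n)\cdot\mathrm{OPT}=O(\log^6n)\cdot\mathrm{OPT}.$$

New edges are light. For every other player, the new edges of $P_i\cap Q_i$ therefore cost at least $a_i/2$. Moreover $F_2^i(w_i)\le2\pi_1^i(P_i)\le8Ha_i$. By Lemma 5(b), Lemma 6 applies to these players with $F=F_2$, $p_i=w_i$, $\Delta_i=a_i/12$ and $\Lambda=96H$.

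*Type 2: not of type 1, and $P_i[u_i,w_i]$ has price at most $a_i/384$.* By Lemma 6(b), these players contribute $O(\log^2n)\cdot\mathrm{OPT}$.

*Type 3: all others.* The ball $B_i$ contains a final stretch of $P_i[u_i,w_i]$ of price $a_i/384$. This stretch lies in $P_i\setminus Q_i$, so less than $a_i/1000$ of its price is on light edges. Its heavy part thus has price at least $a_i/1000$ and length at least $Xa_i/1000$. All these stretches lie in the final network, which has length $S$, and they cover each point at most $K$ times. These players contribute at most $1000KS/X=S/4$.

Altogether, $S\le S/2+O(\log^6n)\cdot\mathrm{OPT}$. ∎

### 3.2 Inefficiency of lookahead three

**Theorem 7.** There are generic multicast games with $n$ players whose 3-LPoA is $\Omega(n)$.

The construction works as follows. If a player builds a new path, he expects his second successor to share the access edge of his first successor, and both to join him. If he reuses an old path, the higher load draws the second successor to a different entrance. The first successor would then pay for his access alone, so he goes elsewhere and takes the second with him. The player therefore builds. His successor, who sees one step further, does the same.

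**The network.** Put $\delta=10^{-4}$ and $\varepsilon=\delta/(10n)$. There are five *hubs* $h_j$, with $j\in\mathbb Z_5$. For each $j$ and each $t\in\{1,\dots,n\}$ there is a *gadget* $(j,t)$ of *type* $j$. It has three vertices $p,w,y$ of its own and the following edges.

| Edge | Cost | Rounded cost |
|---|---|---|
| $h_j\,p$ | $6-12\delta+t\varepsilon$ | 6 |
| $p\,w$ | $12\delta$ | 0 |
| $w\,r$ (the *trunk*) | $24$ | 24 |
| $y\,w$ | $4+6\delta$ | 4 |
| $h_{j+1}\,y$ | $5-5\delta-t\varepsilon$ | 5 |
| $h_{j+2}\,y$ | $5-4\delta$ | 5 |
| $h_{j+2}\,p$ | $7-6\delta$ | 7 |
| $h_{j-1}\,w$ | $7-\delta$ | 7 |

Five further vertices $g_j$ serve only to start the process. The vertex $g_j$ is joined to $r$ at cost 117, and to the vertex $w$ of gadget $(j,1)$ at cost 100.

The *home path* of a gadget is $h_j\,p\,w\,r$. A gadget is *fresh* if all its edges have load 0. It is *old* if its home path has load 1 and its other edges have load 0. The loads are *regular* if every gadget is fresh or old, all gadgets $(j,1)$ are old, and the edges of cost 100 have load 0.

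For regular loads, a player at a hub can secure the cost $15+\varepsilon/2$ by taking the home path of his first gadget. Every path from a hub to $r$ within one gadget has price more than 15.

We first exclude paths that wander between gadgets.

**Lemma 8.** Let the loads be regular, and let $s\in\{2,3\}$ further players choose paths. Suppose that two of them start at $h_1$ and $h_2$ and pay at most $15+\delta$ each. If $s=3$, suppose that the third starts at $h_0$ and pays at most $14+\delta$. Then no path visits a hub other than its start.

*Proof.* Nobody visits a vertex $g_j$, as this costs at least $100/3$. We use the rounded costs, under which the players pay less than 15.1, 15.1 and 14.1.

Together, the players pay the full cost of each unloaded edge they use, and at least 3 for an edge $h_jp$. For a trunk they together pay at least 12, 16 or 18 if one, two or three of them use it. Each player pays at least $1.5+6=7.5$ after his last hub.

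Let $U$ be the union of the paths with $r$ deleted. Deleting the hubs as well leaves $q$ components, which we call *pieces*. An *attachment* of a piece is an edge of $U$ that joins it to a hub.

The players pay at least $7d-4$ for a piece together with its $d$ attachments. Indeed, the piece $\{y\}$ has two attachments and costs 10. Any other piece containing $y$ contains $yw$, whose cost brings each attachment at $y$ up to 7. All other attachments cost 7, except $h_jp$, for which at least 3 is paid.

Suppose that $U$ has $c$ hubs, $\kappa$ components and $\nu$ independent cycles, and that $m$ trunks are used. Pieces are trees, so there are $q+c-\kappa+\nu$ attachments. The total payment on $U$ is therefore at least
$$3q+7(c-\kappa+\nu).$$
Subtracting the payments for the trunks gives the following strict upper bounds on the same quantity.

| $(s,m)$ | $(3,1)$ | $(3,2)$ | $(3,3)$ | $(2,1)$ | $(2,2)$ |
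|---|---|---|---|---|---|
| Payment on $U$ | 26.3 | 16.3 | 8.3 | 14.2 | 6.2 |

Since $c\ge s$ and $\kappa\le m$, only two cases remain. Suppose in each that some path visits a second hub.

*Case 1: $c=s$, $\kappa=m$ and $\nu=0$.* Then $U$ is a forest, and all paths in one tree lead to the same trunk. Take a path that visits the most hubs, and consider its first piece. All users of this piece leave it through the same hub, which is the start of another player. By maximality, each of them enters it directly from his own start. If there are $\ell\le2$ users, they pay at least $7\ell+3$ for the piece and its attachments. One of them therefore pays at least $8.5+7.5>15.1$ in total, a contradiction.

*Case 2: $s=3$, $m=q=1$ and $c+\nu=4$.* Then $U$ lies in one gadget, which contains $h_0,h_1,h_2$ and so has type $j\in\{0,1\}$. A path through a hub uses two attachments there. That hub must be $h_{j+2}$, and $\nu\ge1$. Hence $c=3$ and $j=0$. The players from $h_0$ and $h_1$ do not share their first edges.

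If the player from $h_0$ passes through $h_2$, he pays at least $3+(7+5+4)/3+6>14.1$. If he does not and the player from $h_1$ does, the latter pays at least $5+(5+7)/2+6>15.1$. Both are contradictions. ∎

**Lemma 9.** Let the loads be regular, and let the old gadgets of type 0 be $(0,1),\dots,(0,t_0)$, where $t_0<n$. Let players $A,B,C$ at $h_0,h_1,h_2$ move in this order. In every SPO, $A$ takes the home path of $(0,t_0+1)$.

*Proof.* By Lemma 2(a), $B$ and $C$ pay at most $15+\varepsilon/2$ whatever $A$ does.

*Step 1: on the home path of a fresh gadget $(0,t)$, player $A$ pays $14+t\varepsilon$.* This move leaves regular loads. Suppose that $B$ takes $h_1\,y\,w\,r$ in the same gadget. Then $C$ pays $15-\delta$ by entering at $y$, and 15 by entering at $p$. A path within another gadget costs him more than 15. So does a path through another hub, since each of its at least three edges at hubs costs him more than 2.4, and its last edge costs him at least 8. Thus $C$ enters at $y$, and $B$ can secure $15-2\delta-t\varepsilon$.

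Consider any SPO of the subgame of $B$ and $C$. By Lemma 8, each of them stays within one gadget. As $B$ pays less than 15, they use the same old gadget, which has type 0, 1 or 2.

- In type 1, $C$ pays more than 17, which is too much.
- In type 2, $B$ pays $15-\delta$, which is more than he can secure.
- In a gadget $(0,t')$, $B$ pays at least $15-2\delta-t'\varepsilon$, so $t'\ge t$.

Since $t$ is the largest old index, both use the gadget of $A$. Moreover $C$ enters at $y$, so $A$ pays $6+t\varepsilon+8$.

It follows that $A$ pays less than $14+\delta$ in every SPO of the three-player game. By Lemma 8, each of the three paths then lies within one gadget.

*Step 2: $A$ uses a gadget of type 0.* In any other gadget he pays more than 6.3 before the trunk. His share of the trunk is then below 8, so all three players use it. The gadget thus has type 1. There $C$ is alone on $h_2\,y\,w$ and pays at least $15+\delta-n\varepsilon>15+\varepsilon/2$, a contradiction.

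*Step 3: $A$ does not use an old gadget.* Suppose that he does. Then $B$ can take $h_1\,w\,r$ in gadget $(2,1)$. The unique best response of $C$ is the home path of that gadget: it costs him $11+\varepsilon/2$, while every other path costs him more than 12. So $B$ can secure $15-\delta$.

Neither $A$ nor $B$ is therefore alone in his gadget, which means that all three players use the same one. In particular, $B$ takes $h_1\,y\,w\,r$. The edge $pw$ now has load 2, so $C$ reaches $w$ for $7-2\delta$ through $p$ and for $7-\delta$ through $y$. He goes through $p$. Then $B$ pays at least $15+\delta-n\varepsilon>15-\delta$, a contradiction.

So $A$ takes the home path of a fresh gadget of type 0. By Step 1, he takes the one with the smallest index. ∎

*Proof of Theorem 7.* The order begins with five blocks, one for each $j$. Block $j$ consists of one player at $h_j$, three players at $g_j$ and two idle players. We show by induction on $j$ that the first of these takes the home path of $(j,1)$, and that the next three take the edge $g_jr$.

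The player at $h_j$ sees two players at $g_j$. A path through any of the vertices $g_{j'}$ costs him at least $100/3$. After any other path, Lemma 2(b) determines what the pair does:

- The direct edge costs them 58.5 each.
- The path over the trunk of $(j,1)$ costs them 58 each if he uses that trunk, and 62 otherwise.
- Every other path costs them more than $50+2\cdot1.4+6>58.5$ each.

So they join him exactly when he uses that trunk. The home path of $(j,1)$ then costs him $14+\varepsilon$. Any other way to this trunk has three edges at hubs and costs him more than $3\cdot2.9+8$. A path over another trunk costs him more than $4.9+12$, since no gadget of type $j$ is old yet. He therefore takes the home path.

The first player at $g_j$ sees all three players there. The direct edge costs them 39 each, and any other path costs them at least $100/3+6>39$ each. He takes the direct edge, and by Lemma 2(b) the other two follow.

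After these 30 players the loads are regular. The remaining players arrive at $h_0,h_1,h_2,h_3,h_4,h_0,\dots$ in cyclic order. By Lemma 9 and symmetry, each of them except the last two takes the home path of the next fresh gadget at his hub, and the loads stay regular.

Every 3-lookahead outcome for this order thus costs at least $30(n-32)$, whereas $\mathrm{OPT}\le5(31+117)$. Lemma 3 makes the game generic. ∎

### 3.3 Inefficiency of full lookahead

With full lookahead nobody is mistaken about his successors, so we need a different mechanism.

**Theorem 10.** There is a graph with 20 vertices that carries, for every sufficiently large $n$, a generic broadcast game with $n$ players and SPoA $\Omega(n)$. All but 18 of the players have the same terminal.

A crowd can choose between one expensive edge and three cheap routes, which beat each other in cyclic order. A single player on one route causes two outsiders to share more of the next route. The rest of the crowd then prefers that next route, and so nobody wants to be first. We make no attempt to keep the constants small.

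**The network.** Put $\sigma=24$, $\tau=10^3$, $\mu=10^5$, $L=\sigma+\mu+\tau$ and $M=10^{10}$.

- The *highway* is an edge $ur$ of cost $\mu n/2$.
- For each $a\in\mathbb Z_3$ there is a *route* $R_a=u\,p_a\,q_a\,r$. Its edges are called its *gate*, *main edge* and *tail*, and cost $\sigma$, $\mu$ and $\tau$.
- For each $a$ there are two *connectors* $p_a\,z\,z'\,q_{a+1}$ of *index* $a$, each with its own vertices $z,z'$. The three edges cost $5M$, $4M+7$ and $2M$, in this order.

The *crowd* consists of $n-18$ players at $u$ and moves first. Each of the other 18 non-root vertices hosts one *outsider*. The six outsiders at the vertices $z$, called *switchers*, move next, followed by the remaining twelve. An outsider on a connector of index $a$ goes *left* if he heads for $p_a$, and *right* if he heads for $q_{a+1}$.

We say that the crowd *settles on $R_b$* if at least $10^6$ of its members take $R_b$, at most 20 use any one edge of the other routes, and at most one uses any one connector.

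**Lemma 11.** Suppose that the crowd settles on $R_b$. In every SPO of the outsiders' subgame:

(a) No outsider uses the main edge of another route. The numbers of outsiders on the gate, main edge and tail of $R_b$ are at most $(6,9,12)$.

(b) These numbers equal $(6,9,12)$ if the crowd uses the gate of $R_{b-1}$.

(c) They equal $(4,7,12)$ if the crowd uses neither that gate nor a connector.

*Proof.* The whole of $R_b$ costs an outsider less than $1/2$. Define the *standard path* from a vertex of a route as follows. From $q_a$ it is the tail of $R_a$. From $p_b$ it is the rest of $R_b$. From $p_a$ with $a\ne b$, it goes through the gate to $u$ and then along $R_b$.

A standard path costs at most $\tau$. Every other path from these vertices to $r$ contains the highway, a whole connector, or the main edge of a route other than $R_b$. It therefore costs at least $\mu/38>\tau$.

We claim that, after any moves of earlier outsiders, each outsider follows the standard path from the first route vertex he reaches, and that the players at the vertices $z'$ go right. We use backward induction. Given the behaviour of the later players, what the mover pays on his own connector depends only on his direction. So he continues along the standard path. The two edges at $z'$ carry the same load $\ell\le18$ when its player moves. He pays at most $2M/(\ell+1)+\tau$ for going right and at least $4M/(\ell+1)$ for going left, so he goes right.

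It remains to find the direction of a switcher of index $a$. If the crowd uses his connector, he pays at most $5M/2+\tau$ for going left and at least $2M+2M/3$ for going right. So he goes left.

Otherwise he pays $5M$ on the connector for going left, and $5M+7$ for going right. If $a+1\ne b$, the standard path adds at most 24.5 on the left and at least $\tau/38>26$ on the right, so he goes left. If $a+1=b$, let $g$ be the final load of the gate of $R_a$ when he goes left. Up to an error below $1/2$, he compares $24/g$ with 7. He thus goes left exactly when $g\ge4$.

Apart from the crowd, the gate of $R_{b-1}$ is used by the player at $p_{b-1}$ and by those switchers of index $b-1$ who go left. In case (b), the second of these switchers goes left if the first does, so both go left. In case (c) we have $g\le3$, so both go right.

The main edge of $R_b$ carries the three players at the vertices $p_a$ and all switchers who go left. Its gate carries the same players, except the one at $p_b$ and the two switchers of index $b$. Its tail carries the three players at the vertices $p_a$, all six switchers, the player at $q_b$ and two players from vertices $z'$. This gives the stated numbers. ∎

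**Lemma 12.** Suppose that a member of the crowd takes a path $P$ other than the highway, that all earlier players took the highway, and that $t\ge10^7$ members of the crowd are still to move. Then he pays at least $\mu$ in every SPO of the remaining subgame.

*Proof.* Call these $t$ players *followers*. Let $P$ begin with the gate of $R_a$, and put
$$\gamma=\frac{\sigma}{t+6}+\frac{\mu}{t+9}+\frac{\tau}{t+12}<\frac Lt.$$
By Lemma 11(b), if all followers take $R_{a+1}$, each of them pays at most $\gamma$.

*Claim. Let $0\le i<t$. Suppose that the first $i$ followers take $R_{a+1}$, that play then continues subgame-perfectly, and that follower $i+1$ pays at most $\gamma$. Then all followers take the same route.*

Every edge except the highway has final load at most $t+19$. The highway and the connectors cost more than $\gamma$, so follower $i+1$ takes a route $R_b$. For each edge $e$ of $R_b$, with final load $x_e$,
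$$\frac{c_e}{x_e}-\frac{c_e}{t+19}\le\frac Lt-\frac L{t+19}.$$
This gives $t+19-x_e\le20L/\sigma<10^5$. Hence fewer than $3\cdot10^5$ followers take a path other than $R_b$.

A follower on a connector would then pay at least $11M/(3\cdot10^5+19)>L$, contrary to Lemma 2(a). So every follower takes a route or the highway. If $v$ followers avoid $R_b$, each of its edges has load at most $t-v+19$. As $\gamma<L/t$, we get $v\le18$. Thus the crowd settles on $R_b$.

By Lemma 11(a), the loads on $R_b$ are at most $(t-v+6,\,t-v+9,\,t-v+12)$, plus one on the edges of $P$. If $v\ge1$, a cost of at most $\gamma$ forces $v=1$, $P=R_b$ and equality in Lemma 11(a).

In that case $b=a$, and by Lemma 11(c) the exceptional follower takes $R_{a-1}$. In particular, he is not among the first $i$ followers. He is alone on the main edge of his route and pays at least $\mu>L/2$. But $P$ had price at most $L/2$ when he moved, contrary to Lemma 2(a). So $v=0$, which proves the claim.

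Backward induction on $i$ now shows that if the first $i\ge1$ followers take $R_{a+1}$, then all followers do. Indeed, follower $i+1$ can secure $\gamma$ by taking $R_{a+1}$, and so the claim applies. It follows that the first follower can secure $\gamma$ as well. By the claim with $i=0$, in every SPO all followers take one route $R_b$ and pay at most $\gamma$.

If $P=R_b$, Lemma 11(c) gives the loads $(t+5,\,t+8,\,t+13)$. The cost of a follower then exceeds $\gamma$ by more than
$$\frac{\mu}{(t+8)(t+9)}-\frac{\tau}{(t+12)(t+13)}>0.$$
So $P\ne R_b$. Either $P$ is another route, and the player pays for its main edge alone, or $P$ contains a connector, which has at most 19 users. In both cases he pays at least $\mu$. ∎

*Proof of Theorem 10.* Put $n'=n-18-10^7$, and take $n$ so large that $n'>n/2$. We show by backward induction on $i\le n'$ that if players $1,\dots,i-1$ take the highway, then so do players $i,\dots,n'$ in every SPO. By the induction hypothesis, the highway costs player $i$ at most $\mu n/(2n')<\mu$. By Lemma 12, every other path costs him at least $\mu$.

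Every SPO therefore buys the highway and costs at least $\mu n/2$. The other edges connect all terminals at a cost independent of $n$. Lemma 3 makes the game generic. ∎

By Lemma 2(c), Theorems 7 and 10 are tight up to constant factors.

## 4 Extensions

### 4.1 Intermediate lookahead

**Corollary 13.** There is a constant $c>0$ such that, for all $3\le k\le n$, some generic multicast game with $n$ players has $k$-LPoA at least $c\max\{k,n/k\}$. In particular, the $k$-LPoA of generic multicast games is $\Theta(n)$ for every fixed $k\ge3$.

*Proof.* Take the game of Theorem 7 with $3\lfloor n/k\rfloor$ players. Insert $k-3$ idle players after every third player, and add idle players at the end to reach $n$. The window of an original player contains the same original players as before. This gives the bound $\Omega(n/k)$.

Next take the generic game of Theorem 10 with $k$ players, followed by $n-k$ idle players. Each window contains all remaining non-idle players, so the $k$-lookahead outcome is the unique SPO. This gives the bound $\Omega(k)$.

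Each bound is trivial when its parameter is below a constant. The last statement follows from Lemma 2(c). ∎

### 4.2 Mixed populations and distinct terminals

Theorem 4 also holds if each player individually has lookahead one or two. For a greedy player, take $Q_i$ to be the empty path at $r$; the proof is unchanged.

The lower bounds do not depend on coinciding terminals or on players at the root. Any player can be moved to a new leaf, joined to his terminal by an edge of negligible cost. No other player can use this edge, so no decision changes. In particular, the SPoA is also $\Theta(n)$ for generic broadcast games with exactly one player at each non-root vertex.

## 5 Future work

When $k$ is unbounded but $o(n)$, our bounds place the $k$-LPoA between $\Omega(\max\{k,n/k\})$ and $kn$. We do not know whether it is linear in this range. It might even exceed $n$, which would make limited lookahead worse than every Nash equilibrium.

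For $k=2$ we have not optimized the exponent, and it is open whether the $O(\log^2n)$ bound for greedy players carries over. Finally, both of our lower bounds use a carefully chosen order. We do not know whether a uniformly random order restores a polylogarithmic guarantee for every $k$.
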